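# Generalized Procrustes Analysis with Scaling: Sharp Bounds for Local Maxima and for Polynomial-Time Methods

Claude

*Autonomous unpublished manuscript*

The problem of jointly rotating and scaling $m$ matrices with $k$ columns to a best least-squares fit is studied for arbitrary data. When reflections are allowed, every local maximum of the sum of squares explained by the mean matrix is shown to reach at least the fraction $(k^2-k+2)/(2k^2)\ge 7/16$ of the global maximum. This fraction is best possible. An upper bound is derived, along with randomized procedures that come within constant factors of it, both for the explained sum of squares and for Ten Berge's sum of inner products. For fixed $k$ and unrestricted numbers of matrices and rows, improving either factor is NP-hard. For proper rotations in three dimensions the two factors are $(9+4\sqrt3)/27$ and $1/3$. The results extend to every nontrivial irreducible closed group of orthonormal matrices (given by rational equations, where computation is concerned). For three of these groups the analysis is an eigenvalue problem. For all others it can have non-global local maxima and is NP-hard.

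Key words: factor matching, isotropic scaling, full Procrustes mean, local maxima, computational complexity.

## The Generalized Procrustes Problem

Let $A_1,\dots,A_m$ be nonzero matrices of order $n\times k$, and write $\|A\|^2=\operatorname{tr}A'A$. Generalized Procrustes analysis [Gower, 1975] asks for rotations $T_i$ and scaling constants $c_i\ge0$ that minimize

$$f=\sum_{i<j}\|c_iA_iT_i-c_jA_jT_j\|^2$$

while the total sum of squares is held fixed. We may assume that $\|A_i\|=1$ for all $i$, and take the constraint to be $\sum c_i^2=m$. With $X_i=c_iT_i$, define

$$\delta(X)=\frac{\|\sum A_iX_i\|^2}{\sum c_i^2},\qquad h(X)=\sum_{i<j}\operatorname{tr}X_i'A_i'A_jX_j. \tag{1}$$

Under the constraint, $f=m(m-\delta)$ and $h=\frac m2(\delta-1)$. Here $\delta$ is the part of the total sum of squares that is explained by the mean matrix, and $h$ is the criterion of Ten Berge [1977, Equation 24]. Their global maxima will be denoted by $\delta^*$ and $h^*$.

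The $T_i$ range over a group $\Gamma$. In factor matching this is the group $O(k)$ of all orthonormal matrices. In shape analysis it is the group $SO(k)$ of proper rotations, $k\ge2$. *Throughout, $\Gamma$ is any closed subgroup of $O(k)$, other than $\{I\}$, that leaves no proper nonzero subspace invariant.* In statements about computing time, $\Gamma$ is fixed and defined by polynomial equations with rational coefficients, and the data are rational before they are normalized.

Ten Berge [1977] showed that the best scaling constants for given rotations come from the first eigenvector of the matrix $\Phi$ of congruence coefficients $\operatorname{tr}T_i'A_i'A_jT_j$. For given constants, his rotation procedure meets a *strong necessary condition*: each $X_i'A_i'\sum_{j\ne i}A_jX_j$ is symmetric and positive semidefinite. He showed that this condition is not sufficient, and supplied upper bounds for judging the result. For $k=1$ his eigenvector solves the joint problem completely, and for $SO(2)$ a complex eigenvector does [Kent, 1994]. Three questions remain. How poor can a local solution be? How accurate can a computable upper bound be? And when is there an eigenvector solution?

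Later work on global optimality has mostly concerned rotation without scaling. It includes dual bounds and certificates [Shapiro & Botha, 1988; Won, Zhou & Lange, 2021] and convergence results for data with little noise [Ling, 2023]. For arbitrary data, So [2011] approximates the unscaled $h$ within a logarithmic factor, and Bandeira, Kennedy and Singer [2016] approximate the unscaled $\delta$ within a constant factor. Briët, Regev and Saket [2017] proved the latter factor optimal for $O(1)$ and $SO(2)$. These are the very cases that scaling makes easy, so their hardness results do not carry over.

The three questions will be answered in terms of constants $\rho$, $\beta$ and $\kappa$ that depend only on $\Gamma$. The worst ratio of a local to the global maximum of $\delta$ is $\rho$ (Theorem 1). The thresholds for approximating $\delta^*$ and $h^*$ in polynomial time are $\beta$ and $\kappa$, unless P = NP (Theorems 2 and 3). The constants equal one for just three groups (Theorem 4). Table 1 gives their values. All three are worst-case ratios over all $m$, $n$ and data. No ratio is claimed for the loss $f$.

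**TABLE 1**
Sharp Constants for Generalized Procrustes Analysis with Scaling

| $\Gamma$ | Local maxima of $\delta$: $\rho$ | Threshold for $\delta^*$: $\beta$ | Threshold for $h^*$: $\kappa$ |
|---|---|---|---|
| $O(1)$, $SO(2)$ | $1$ | $1$ | $1$ |
| $O(2)$ | $1/2$ | $3/4$ | $4/(4+\pi)\approx.560$ |
| $SO(3)$ | $4/9$ | $(9+4\sqrt3)/27\approx.590$ | $1/3$ |
| $O(3)$ | $4/9$ | $(5+\sqrt2)/9\approx.713$ | $3/(5+\sqrt3)\approx.446$ |
| $O(k)$, $k\to\infty$ | $1/2$ | $64/(9\pi^2)\approx.721$ | $1/4$ |

## Averages over the Rotations

For $k\times k$ matrices put $\langle X,Y\rangle=k^{-1}\operatorname{tr}X'Y$ and $|X|^2=\langle X,X\rangle$, so that $|cT|=c$. Let $\mathcal C=\{cT:c\ge0,\ T\in\Gamma\}$. Let $\mathcal A$ be the linear span of $\Gamma$, and $d$ its dimension. It is closed under products and transposition. Let $\mathfrak g\subset\mathcal A$ be the tangent space of $\Gamma$ at $I$, and $q$ its dimension. It consists of the skew-symmetric $\Omega$ with $\exp(t\Omega)\in\Gamma$ for all $t$. Define

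$$\rho=(q+1)/d\le1. \tag{2}$$

For $O(k)$, and for $SO(k)$ with $k\ge3$, we have $d=k^2$ and $q=k(k-1)/2$. Then

$$\rho=\frac{k^2-k+2}{2k^2}=\frac7{16}+\Big(\frac1k-\frac14\Big)^2.$$

The following facts are standard.

**Lemma 1.** A symmetric matrix that commutes with all members of $\Gamma$ is a multiple of $I$. If $R$ is uniformly distributed on $\Gamma$, then

$$\mathbb ER=0,\qquad \mathbb E\langle R,X\rangle R=X/d\quad(X\in\mathcal A). \tag{3}$$

There is also a finite list of members of $\Gamma$ such that (3) holds when $R$ is drawn uniformly from the list.

*Proof.* The first claim holds because the eigenspaces of the matrix are invariant under $\Gamma$. The columns of $\mathbb ER$ are fixed by $\Gamma$, and hence are zero.

The map $X\mapsto\mathbb E\langle R,X\rangle R$ is symmetric on $\mathcal A$ and commutes with left and right multiplication by $\Gamma$. Its eigenspaces are therefore two-sided ideals. Suppose that $\mathcal I$ and $\mathcal J$ are two different eigenspaces. Then $XY\in\mathcal I\cap\mathcal J=\{0\}$ for $X\in\mathcal I$ and $Y\in\mathcal J$. But the columns of the members of $\mathcal J$ span a nonzero invariant subspace, which is all of $\mathbb R^k$. This forces $\mathcal I=\{0\}$, a contradiction. So the map has a single eigenvalue, which is $1/d$ because the trace is $\mathbb E|R|^2=1$.

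By a theorem of Seymour and Zaslavsky [1984], the mean of a continuous vector-valued function on a compact path-connected space, under a probability measure of full support, equals its average over some list of any sufficiently large length. Apply this to the entries of $R$ and their pairwise products, with lists of equal length on the finitely many components of $\Gamma$. □

Two consequences will be needed. First, if $\langle T,X\rangle\le0$ for all $T\in\Gamma$, then $\langle T,X\rangle=0$ for all $T\in\Gamma$, because the mean is zero. Second, let $F_0=I$ and let $F_1,\dots,F_q$ be an orthonormal basis of $\mathfrak g$. Then

$$\sum_{\alpha=1}^qF_\alpha F_\alpha'=\sum_{\alpha=1}^qF_\alpha'F_\alpha=qI. \tag{4}$$

Indeed, the sum does not depend on the choice of orthonormal basis, and conjugation by a member of $\Gamma$ merely changes that basis. The sum is thus a multiple of $I$, and its trace is $qk$.

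## The Worst Local Maximum

Local maxima are understood with respect to the matrices $X_i\in\mathcal C$, not all zero.

**Theorem 1.** For all data, every local maximum $X$ of $\delta$ satisfies

$$\delta(X)\ge\rho\,\delta^*. \tag{5}$$

For every $a$ with $\rho<a<1$ there are data having a local maximum with $\delta(X)\le a\delta^*$, at which the strong necessary condition holds and the scaling constants are optimal.

*Proof.* Let $\lambda=\delta(X)$ and $M=\sum A_iX_i$. The function

$$\Psi(Z)=\Big\|\sum A_iZ_i\Big\|^2-\lambda\sum|Z_i|^2$$

has the local maximum zero at $X$. If $c_i>0$, choose a number $a_i$ and a matrix $\Omega_i\in\mathfrak g$, put $U_i=T_i(a_iI+\Omega_i)$, and move $X_i$ along the curve

$$Z_i(t)=(c_i+ta_i)T_i\exp(t\Omega_i/c_i)=X_i+tU_i+\frac{t^2}{c_i}T_i\big(a_i\Omega_i+\tfrac12\Omega_i^2\big)+O(t^3). \tag{6}$$

With $S_i=T_i'A_i'M$, the vanishing of the first derivative of $\Psi$ gives

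$$\operatorname{tr}S_i=\lambda c_i,\qquad \operatorname{tr}\Omega'S_i=0\quad(\Omega\in\mathfrak g). \tag{7}$$

If $c_i=0$, take $Z_i(t)=tU_i$ with $U_i\in\mathcal C$ and $t\ge0$. The first derivative, $2\operatorname{tr}U_i'A_i'M$, is nonpositive for all such $U_i$, and hence is zero.

Now move all matrices at once. The coefficient of $t^2$ in $\Psi$ must be nonpositive, which by (6) and (7) means that

$$\Big\|\sum A_iU_i\Big\|^2\le\sum e_i,\qquad e_i=\begin{cases}\lambda a_i^2+c_i^{-1}\operatorname{tr}\Omega_i'\Omega_iS_i,&c_i>0,\\ \lambda|U_i|^2,&c_i=0.\end{cases} \tag{8}$$

Let $Y_i=y_iV_i$, with $V_i\in\Gamma$ and $\sum y_i^2=1$, be a global maximizer. Draw $R$ uniformly from $\Gamma$. If $c_i>0$, put $R_i=T_i'V_iR$, which is again uniform, and choose

$$a_i=y_i\langle R_i,F_0\rangle,\qquad \Omega_i=y_i\sum_{\alpha=1}^q\langle R_i,F_\alpha\rangle F_\alpha. \tag{9}$$

By (3) and (4), $\mathbb Ea_i^2=y_i^2/d$ and $\mathbb E\Omega_i'\Omega_i=y_i^2(q/d)I$. Hence $\mathbb Ee_i=\rho\lambda y_i^2$ by (7). Since $R'=R_i'T_i'V_i$, we also have

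$$\mathbb EU_iR'=y_iT_i\Big(\frac1d\sum_{\alpha=0}^qF_\alpha F_\alpha'\Big)T_i'V_i=\rho Y_i.$$

If $c_i=0$, choose $U_i=\rho Y_iR$. Then again $\mathbb EU_iR'=\rho Y_i$, and $e_i=\rho^2\lambda y_i^2\le\rho\lambda y_i^2$. Jensen's inequality and (8) now yield

$$\rho^2\delta^*=\Big\|\mathbb E\sum A_iU_iR'\Big\|^2\le\mathbb E\Big\|\sum A_iU_i\Big\|^2\le\rho\lambda, \tag{10}$$

which proves (5).

For the second assertion, let $R_1,\dots,R_m$ be the list of Lemma 1, repeated until $ma>1+a$. Consider the artificial data

$$A_i=\frac1{\sqrt{k(1+a)}}\begin{bmatrix}\sqrt a\,I\\ R_i'\end{bmatrix}. \tag{11}$$

Write avg for an average over $i$. Put $\bar X=\operatorname{avg}X_i$, $D_i=X_i-\bar X$, $\sigma^2=\operatorname{avg}|D_i|^2$ and $K=\operatorname{avg}R_i'D_i$. Because $\operatorname{avg}R_i=0$,

$$\delta(X)=\frac m{1+a}\cdot\frac{a|\bar X|^2+|K|^2}{|\bar X|^2+\sigma^2}. \tag{12}$$

The last fraction equals $1$ at $X_i=R_i$, and equals $a$ at $X_i=I$. We show that the latter point is a local maximum.

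Let $\mathcal P$ be the projection on the span of $F_0,\dots,F_q$. Near $I$, the set $\mathcal C$ is a smooth manifold with this span as its tangent space. Given $\eta>0$, we therefore have $|(1-\mathcal P)(X_i-X_j)|\le\eta|X_i-X_j|$ when all $X_i$ are close enough to $I$. Squaring and averaging over $i$ and $j$ gives $\operatorname{avg}|(1-\mathcal P)D_i|^2\le\eta^2\sigma^2$. Also, by (3) and (4),

$$\operatorname{avg}|\mathcal P(R_iK)|^2=\frac1d\sum_{\alpha=0}^q|F_\alpha K'|^2=\rho|K|^2.$$

It follows that

$$|K|^2=\operatorname{avg}\langle\mathcal P(R_iK),D_i\rangle+\operatorname{avg}\langle R_iK,(1-\mathcal P)D_i\rangle\le(\sqrt\rho+\eta)|K|\sigma.$$

For small $\eta$ this gives $|K|^2\le a\sigma^2$, so the last fraction in (12) is at most $a$.

Finally, $A_i'\sum_{j\ne i}A_j$ is a positive multiple of $(ma-1-a)I$, so the strong condition holds. The matrix $(1+a)\Phi$ has entries $a+\langle R_i,R_j\rangle$. Its eigenvalue for the vector of ones is $ma$, and by (3) its other eigenvalues are $m/d$ or zero. Since $a>1/d$, equal scaling constants are optimal. □

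Averaging a second-order condition over random tangent directions is a device of Mei, Misiakiewicz, Montanari and Oliveira [2017]. Their Theorem 7 concerns the unscaled problem with extra columns, and is vacuous for square rotations.

It may be noted that Ten Berge's scaling step has a guarantee of its own. Let the $T_i$ be arbitrary, let $\lambda$ be the largest eigenvalue of $\Phi$, and use (9) with $\Omega_i=0$. Then $\|\sum A_iU_i\|^2\le\lambda\sum a_i^2$ and $\mathbb EU_iR'=Y_i/d$, so the argument of (10) gives $\lambda\ge\delta^*/d$. The data (11), with $a$ just above $1/d$, show that adding the strong condition does not improve this factor. For $O(k)$, a point where both of his steps are at rest is thus guaranteed the fraction $1/k^2$ and no more, whereas a local maximum is guaranteed $7/16$.

We do not claim that the usual iterations always end in a local maximum. However, the proof of (5) uses only (7) and (8). When all $c_i$ are positive, (8) says that a symmetric matrix of order $m(q+1)$ has no positive eigenvalue. At such a stationary point, one eigenvalue computation therefore either certifies (5) or yields a curve (6) along which the fit improves.

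## An Upper Bound and Two Procedures

Define

$$\phi(Y)=\max_{T\in\Gamma}\langle T,Y\rangle,\qquad \gamma(Y)=\min\{c\ge0:Y\in c\operatorname{conv}\Gamma\}. \tag{13}$$

Evaluating $\phi$ is the Procrustes problem for two matrices. By the first consequence of Lemma 1, zero is an interior point of the convex hull $\operatorname{conv}\Gamma$ within $\mathcal A$. Hence there is a constant $C_\Gamma$ with

$$0\le\phi(Y)\le|Y|\le\gamma(Y)\le C_\Gamma|Y|\qquad(Y\in\mathcal A).$$

Both functions are convex and positively homogeneous. Both are unchanged when $Y$ is multiplied on either side by a member of $\Gamma$.

Let $G$ be a normal random element of $\mathcal A$ with the moments (3). When $d=k^2$, its entries are independent with variance $1/k$. Define

$$\beta=\max_B\mathbb E\,\phi(GB)^2,\qquad \frac1\kappa=\min_B\mathbb E\,\gamma(GB)^2, \tag{14}$$

where $B$ ranges over the members of $\mathcal A$ with $|B|=1$. Since $\mathbb E|GB|^2=1$, neither $\beta$ nor $\kappa$ exceeds one.

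The upper bound is

$$u=\max_W\sum_{i,j}\operatorname{tr}A_iW_{ij}A_j'. \tag{15}$$

Here $W$ ranges over the symmetric positive semidefinite supermatrices with blocks $W_{ij}\in\mathcal A$, such that $W_{ii}=w_iI$ and $\sum w_i=1$. This is a semidefinite program, solvable in polynomial time to any required number of digits. For $O(k)$ it is the relaxation of Bandeira et al. [2016] with the weights $w_i$ set free.

**Theorem 2.** For all data,

$$\beta u\le\delta^*\le u,\qquad \kappa\,\frac m2(u-1)\le h^*\le\frac m2(u-1). \tag{16}$$

For fixed $\Gamma$ and $\varepsilon>0$, randomized polynomial-time procedures find, with high probability, a solution with $\delta\ge(\beta-\varepsilon)\delta^*$ and a solution with $h\ge(\kappa-\varepsilon)h^*$.

The procedures differ only in their third step.

*Step 1.* Find an optimal $W$ in (15), and let $V=W^{1/2}$.

*Step 2.* Draw independent copies $G_1,\dots,G_m$ of $G$, and put $Z_i=\sum_jV_{ij}G_j$.

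*Step 3a (for $\delta$).* Let $B$ attain $\beta$, and form the target $M=\sum A_jZ_jB$. Let $T_i$ maximize $\operatorname{tr}T'A_i'M$, and let $c_i$ be this maximum.

*Step 3b (for $h$).* Let $B$ attain $\kappa$, and put $c_i=\gamma(Z_iB)$. Given the $Z_i$, draw the $T_i$ independently, in such a way that $c_iT_i$ has mean $Z_iB$.

*Step 4.* Rescale the $c_i$ to meet the constraint. Repeat from Step 2 and keep the best result.

For $O(k)$, Step 3b amounts to replacing the singular values of $Z_iB/c_i$ by random signs that have these values as their means. Related uses of normal variables and unbiased rounding occur in Charikar and Wirth [2004] and in Kindler, Naor and Schechtman [2010].

*Proof.* Taking $W_{ij}=X_iX_j'/\sum c_l^2$ shows that $\delta^*\le u$.

The matrix $V$ is a polynomial in $W$, so its blocks lie in $\mathcal A$. Lemma 1 gives $\mathbb EGBB'G'=\mathbb ERBB'R'=I$. Hence, for $X,Y\in\mathcal A$,

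$$\mathbb E\langle Z_i,X\rangle\langle Z_j,Y\rangle=\langle X,W_{ij}Y\rangle/d,\qquad \mathbb EZ_iBB'Z_j'=W_{ij}. \tag{17}$$

Thus $Z_i$ is distributed as $\sqrt{w_i}\,G$, and $\mathbb E(Z_j\mid Z_i)=W_{ji}Z_i/w_i$ when $w_i>0$.

Consider Step 3b. The diagonal terms of (15) add up to one, so

$$\mathbb E\sum_{i\ne j}\operatorname{tr}A_iX_iX_j'A_j'=u-1,\qquad \mathbb E\sum c_i^2=1/\kappa. \tag{18}$$

The first sum never exceeds $(\delta^*-1)\sum c_i^2$. Therefore $\delta^*-1\ge\kappa(u-1)$.

For Step 3a we first show that every $k\times k$ matrix $D$ satisfies

$$\mathbb E\,\phi(DGB)^2\ge\beta\langle D,I\rangle^2. \tag{19}$$

Since $\langle T,DY\rangle=\langle TY',D\rangle$, neither side changes when $D$ is projected on $\mathcal A$. So let $D\in\mathcal A$. The left side is convex in $D$ and is unchanged when $D$ is replaced by $RDR'$. It therefore does not increase when $D$ is replaced by $\bar D=\mathbb ERDR'$. This matrix commutes with $\Gamma$, so $\bar D'\bar D=|\bar D|^2I$, and $\bar DG$ is distributed as $|\bar D|G$. The left side for $\bar D$ is thus $\beta|\bar D|^2\ge\beta\langle\bar D,I\rangle^2=\beta\langle D,I\rangle^2$. This proves (19).

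For $w_i>0$ put $D_i=\sum_jA_i'A_jW_{ji}/w_i$. Then $\mathbb E(A_i'M\mid Z_i)=D_iZ_iB$ and $\sum w_i\operatorname{tr}D_i=u$. Since $c_i=k\phi(A_i'M)$, Jensen's inequality, (19) and (17) give

$$\mathbb E\sum c_i^2\ge\beta\sum w_i(\operatorname{tr}D_i)^2\ge\beta u^2,\qquad \mathbb E\|M\|^2=u. \tag{20}$$

On the other hand $\sum c_i^2=\operatorname{tr}M'\sum A_iX_i$. By the Cauchy–Schwarz inequality, $\sum c_i^2\le\delta(X)\|M\|^2$ whenever $X\ne0$. Together with (20), this shows that $\delta^*\ge\beta u$, and (16) is proved.

It remains to count the repetitions. We may take $\varepsilon<\min(\beta,\kappa)$. In Step 3a let $\Delta=\sum c_i^2-(\beta-\varepsilon)u\|M\|^2$. A trial succeeds if $\Delta>0$. We have $\mathbb E\Delta\ge\varepsilon u^2$ and $\Delta\le u\|M\|^2$, and $\mathbb E\|M\|^4\le3u^2$ by normality. The Cauchy–Schwarz inequality gives $\Pr(\Delta>0)\ge\varepsilon^2/3$.

In Step 3b we may assume $u>1$, because otherwise a single nonzero $X_i$ is optimal. Let $\Delta$ be the first sum in (18) minus $(\kappa-\varepsilon)(u-1)\sum c_i^2$. Then $\mathbb E\Delta\ge\varepsilon(u-1)$ and $\Delta\le(u-1)\sum c_i^2$, while $\mathbb E(\sum c_i^2)^2\le\mathbb E\gamma(GB)^4\le3C_\Gamma^4$. Hence $\Pr(\Delta>0)\ge\varepsilon^2/(3C_\Gamma^4)$.

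To carry out Step 3 for a general $\Gamma$, one can use a fixed finite subset whose convex hull contains $(1-\varepsilon)\operatorname{conv}\Gamma$. This costs $O(\varepsilon)$ in the factors. Polynomially many digits suffice throughout. Indeed, $\delta^*\ge1$, and $\delta^*-1\ge k\phi(A_i'A_j)$ for all $i\ne j$, so $h^*$ is either zero or at least exponentially small in the size of the input. □

## Optimality of the Upper Bound

**Theorem 3.** Fix $\Gamma$ and $\varepsilon>0$, and let the input consist of the data and a number $\tau>0$. If $\beta+\varepsilon<1$, it is NP-hard to distinguish $\delta^*\ge\tau$ from $\delta^*\le(\beta+\varepsilon)\tau$. If $\kappa+\varepsilon<1$, it is NP-hard to distinguish $h^*\ge\tau$ from $h^*\le(\kappa+\varepsilon)\tau$.

Thus, unless P = NP, no upper bound computable in polynomial time satisfies (16) with a larger constant in either place.

The plan of the proof comes from Guruswami, Raghavendra, Saket and Wu [2016] and Briët et al. [2017]. A hard problem is encoded in a linear subspace, and the central limit theorem is applied to those members of the subspace that have no large coordinates. Scaling raises an additional difficulty. The $c_i$ may concentrate on a vanishing fraction of the matrices, whereas the argument of Briët et al. needs large coordinates in a constant fraction of the blocks. The next lemma holds however the weight is distributed. Its proof uses tensor powers, a familiar means of enlarging a gap [see, e.g., Bhattiprolu, 2026].

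We rely on the PCP theorem [Arora, Lund, Motwani, Sudan & Szegedy, 1998], in the following form [Håstad, 2001]. Consider Boolean formulas whose clauses each involve three distinct variables. There is an $\eta\in(0,1)$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses. The latter will be called *far from satisfiable*.

**Lemma 2.** For every $\varepsilon>0$ there is an integer $L$ with the following property. From a formula one can construct, in polynomial time, a rational subspace $H$ of arrays $(b_{vl})$ with $L$ columns. If the formula is satisfiable, $H$ contains an array with a single one in every row and zeros elsewhere. If it is far from satisfiable, every array in $H$ obeys

$$\sum_v\max_lb_{vl}^2\le\varepsilon\sum_{v,l}b_{vl}^2. \tag{21}$$

*Proof.* First let $v$ run over the clauses, and $l$ over the seven assignments that satisfy clause $v$. Let $H_0$ consist of the arrays for which there are numbers $s$ and $x_p$, one $x_p$ for each variable $p$, such that

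$$\sum_lb_{vl}=s,\qquad \sum_{l\text{ makes }p\text{ true}}b_{vl}=x_p$$

for every clause $v$ and every variable $p$ in $v$. A satisfying assignment gives a member of $H_0$ with a single one in every row.

Suppose that the formula is far from satisfiable, and let $b\in H_0$. Let $t_v$ be the second largest of the seven absolute values in row $v$, and $\bar t$ the mean of the $t_v$. We claim that $|s|\le8\bar t/\eta$. By homogeneity it suffices to consider $s=1$. Declare $p$ true if $x_p>\frac12$. If this violates clause $v$, then the assignment $l$ with the largest $|b_{vl}|$ disagrees with the declared value of some $p$. The entries of row $v$ that agree with this value add up to at least $\frac12$. There are at most four of them, and the largest entry is not among them. So $t_v\ge\frac18$ for at least a fraction $\eta$ of the rows, which proves the claim. Since $|b_{vl}|\le|s|+6t_v$, we obtain

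$$|b_{vl}|\le C(t_v+\bar t),\qquad C=8/\eta. \tag{22}$$

Now let $H$ be the $J$-th tensor power of $H_0$. Its rows are indexed by $v=(v_1,\dots,v_J)$ and its columns by $l=(l_1,\dots,l_J)$, so that $L=7^J$. In the satisfiable case, the tensor power of the array found above is the array required.

In the other case let $b\in H$. Define $t_j(v)$ as the maximum of $\min(|b_{vl}|,|b_{vl'}|)$ over all pairs $l,l'$ that differ in position $j$ only. Let $\bar t_j(v)$ be its mean over $v_j$. Fixing all indices except $v_j$ and $l_j$ leaves an array in $H_0$. Hence (22) gives $\max_l|b_{vl}|\le C(t_j(v)+\bar t_j(v))$, and so

$$\sum_v\max_lb_{vl}^2\le4C^2\sum_vt_j(v)^2\qquad(j=1,\dots,J). \tag{23}$$

Fix $v$, and for each $j$ join by an edge one pair $l,l'$ that attains $t_j(v)$. These $J$ edges contain no cycle, since going around a cycle would change some position exactly once. Give each tree a root, and assign each edge to its endpoint farther from the root. Different edges receive different endpoints, and therefore $\sum_jt_j(v)^2\le\sum_lb_{vl}^2$. Averaging (23) over $j$ yields (21) as soon as $J\ge4C^2/\varepsilon$. □

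**Lemma 3.** Let $\psi$ be continuous on $\mathcal A$, with $\psi(cY)=c^2\psi(Y)$ for $c\ge0$. Put $\psi^*=\max_{|B|=1}\mathbb E\psi(GB)$. Let $R_1,R_2,\dots$ be drawn independently from the list of Lemma 1. For every $\varepsilon>0$ there is a constant $C$ such that, for all $L$ and all $B_1,\dots,B_L\in\mathcal A$,

$$\mathbb E\,\psi\Big(\sum R_lB_l\Big)\le(\psi^*+\varepsilon)\sum|B_l|^2+C\max_l|B_l|^2. \tag{24}$$

*Proof.* Assume $\sum|B_l|^2=1$, and put $Y=\sum R_lB_l$. Then $\mathbb E|Y|^2=1$, so the left side of (24) is bounded. If no $C$ works, there is therefore a sequence of families with $\max|B_l|\to0$ and $\mathbb E\psi(Y)>\psi^*+\varepsilon$. Along a subsequence, $\sum B_l'B_l$ converges. The symmetric square root $B$ of the limit lies in $\mathcal A$ and has $|B|=1$. For $X\in\mathcal A$,

$$\mathbb E\langle Y,X\rangle^2=\sum|XB_l'|^2/d\ \to\ |XB'|^2/d=\mathbb E\langle GB,X\rangle^2.$$

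By Lindeberg's theorem, $Y$ converges in distribution to $GB$. As $\mathbb E|Y|^2=\mathbb E|GB|^2$, the variables $|Y|^2$ are uniformly integrable. Thus $\mathbb E\psi(Y)\to\mathbb E\psi(GB)\le\psi^*$, a contradiction. □

For a column supervector $Y$ with blocks $Y_1,\dots,Y_p$ in $\mathcal A$, write $[Y]^2=\operatorname{avg}|Y_\iota|^2$.

**Lemma 4.** For every $\varepsilon>0$, one can construct from a formula, in polynomial time, a symmetric idempotent supermatrix $\Pi$ with $p\times p$ blocks in $\mathcal A$ and the following properties. If the formula is satisfiable, then $\Pi Y=Y$ for some $Y$ with all blocks in $\Gamma$. If it is far from satisfiable, then every $Y$ with blocks in $\mathcal A$ and $\Pi Y=Y$ obeys

$$\operatorname{avg}\phi(Y_\iota)^2\le(\beta+\varepsilon)[Y]^2,\qquad [Y]^2\le(\kappa+\varepsilon)\operatorname{avg}\gamma(Y_\iota)^2. \tag{25}$$

*Proof.* Apply Lemma 3 to $\psi=\phi^2$ and to $\psi=-\gamma^2$, with a small tolerance $\varepsilon_0$, and let $C$ serve for both. Then apply Lemma 2 with tolerance $\varepsilon_0/C$. Let $N$ be the length of the list of Lemma 1. The list solves polynomial equations with algebraic coefficients, so it can be chosen with algebraic entries.

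Let the index $\iota=(v,R_1,\dots,R_L)$ run over all rows $v$ and all $N^L$ sequences from the list. Let $\mathcal E$ be the supermatrix whose block in position $(\iota,(v,l))$ is $N^{-L/2}R_l$ when $v$ is the row named in $\iota$, and zero otherwise. Since the list has mean zero, $\mathcal E'\mathcal E=I$. With $\Pi_H$ the orthogonal projector on $H$, define

$$\Pi=\mathcal E(\Pi_H\otimes I_k)\mathcal E'.$$

The supervectors with blocks in $\mathcal A$ that are fixed by $\Pi$ are those of the form $Y_\iota=\sum_lR_lB_{vl}$, where $B_{vl}\in\mathcal A$ and each of the $k^2$ entries of $B_{vl}$ forms an array in $H$.

In the satisfiable case take $B_{vl}=b_{vl}I$, with $b$ as in Lemma 2. Every $Y_\iota$ is then a member of the list.

In the other case, adding (21) over the $k^2$ entries gives $C\sum_v\max_l|B_{vl}|^2\le\varepsilon_0\sum_{v,l}|B_{vl}|^2$. Moreover, $[Y]^2$ is the mean over $v$ of $\sum_l|B_{vl}|^2$. Averaging (24) over $v$ therefore yields $\operatorname{avg}\psi(Y_\iota)\le(\psi^*+2\varepsilon_0)[Y]^2$. The two values of $\psi^*$ are $\beta$ and $-1/\kappa$, so (25) follows when $\varepsilon_0$ is small enough. □

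*Proof of Theorem 3.* Take $\Pi$ from Lemma 4. We use $m=rp$ matrices, $r$ of them for each index $\iota$, where $r$ is a large constant. Let $\iota(i)$ be the index to which matrix $i$ belongs. For a solution $X$ with $\sum c_i^2=m$, let $\bar X_\iota$ and $\bar c_\iota$ be the means of the $X_i$ and $c_i$ that belong to $\iota$. Put $Y=\Pi\bar X$ and $Z=\bar X-Y$. Then

$$\operatorname{avg}\bar c_\iota^2\le1,\qquad \langle\bar X_\iota,Y_\iota\rangle\le\bar c_\iota\phi(Y_\iota),\qquad \gamma(\bar X_\iota)\le\bar c_\iota. \tag{26}$$

If the formula is satisfiable, some solution has $[Y]=1$ and $Z=0$.

To treat $\delta$, let $A_i$ consist of the block column $\iota(i)$ of $\Pi/\sqrt k$, followed by $m$ further rows. The block column has norm at most one. Of the further rows only the $i$-th may be nonzero, and it is chosen to make $\|A_i\|=1$. Then

$$r[Y]^2\le\delta(X)\le r[Y]^2+1.$$

So $\delta^*\ge r$ in the satisfiable case. In the other case, (25) and (26) give

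$$[Y]^2=\operatorname{avg}\langle\bar X_\iota,Y_\iota\rangle\le\operatorname{avg}\bar c_\iota\phi(Y_\iota)\le\sqrt{\beta+\varepsilon}\,[Y],$$

and hence $\delta^*\le r(\beta+\varepsilon)+1$. The ratio of the two bounds is at most $\beta+2\varepsilon$ when $r\ge1/\varepsilon$.

To treat $h$, let $K=\Pi-t(I-\Pi)$ with a constant $t\ge1$, and put $\theta=1/(4rt)$. Choose data with

$$A_i'A_i=I/k,\qquad A_i'A_j=\theta K_{\iota(i)\iota(j)}/k\quad(i\ne j).$$

The off-diagonal part of this supermatrix has spectral norm at most $\theta(rt+t)/k\le1/(2k)$. The supermatrix is thus positive definite, and factoring it provides the $A_i$. Adding and subtracting the terms with $i=j$ gives

$$\frac{\delta(X)-1}{\theta r}=[Y]^2-t[Z]^2+e,\qquad |e|\le t/r. \tag{27}$$

In the satisfiable case, the maximum of (27) is at least $1-t/r$. In the other case, $\gamma(Y_\iota)\le\bar c_\iota+C_\Gamma|Z_\iota|$ by (26). Then (25) gives

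$$[Y]^2\le(\kappa+\varepsilon)(1+C_\Gamma[Z])^2\le(\kappa+\varepsilon)\big(1+\varepsilon+(1+1/\varepsilon)C_\Gamma^2[Z]^2\big).$$

Choose $t\ge(\kappa+\varepsilon)(1+1/\varepsilon)C_\Gamma^2$, and then $r\ge t/\varepsilon$. The maximum of (27), which is proportional to $h^*$, is now at least $1-\varepsilon$ in the one case and at most $(\kappa+\varepsilon)(1+\varepsilon)+\varepsilon$ in the other.

In both constructions the gap in $\delta^*$ is a positive constant. Changing each $A_i$ by at most $\zeta$ in norm changes $\sqrt{\delta^*}$ by at most $\zeta\sqrt m$, so the data can be rounded to rationals of polynomial length. Since $\varepsilon$ was arbitrary, the theorem follows. □

The data in these constructions, and in (11), can be given zero column sums. It suffices to premultiply them by a columnwise orthonormal matrix with zero column sums, which leaves every $A_i'A_j$ unchanged. Allowing translations therefore alters none of the conclusions.

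## The Cases with an Eigenvector Solution

**Theorem 4.** Suppose that $\Gamma$ is, in some orthonormal basis, $O(1)$, $SO(2)$, or the group of unit quaternions acting on $\mathbb R^4$ by left multiplication. Then maximizing $\delta$ is a symmetric eigenvalue problem, and every local maximum is global. For every other nontrivial irreducible closed group, $\rho$, $\beta$ and $\kappa$ are all less than one. Non-global local maxima then occur and, for groups given by rational equations, minimizing $f$ is NP-hard.

*Proof.* The three groups satisfy $\mathcal C=\mathcal A$. In that case $\delta$ is a Rayleigh quotient on the vector space $\mathcal A^m$, which gives the first assertion.

Conversely, let $\mathcal C=\mathcal A$. Then every nonzero member of $\mathcal A$ has an inverse in $\mathcal A$. By the theorem of Frobenius, $\mathcal A$ is the algebra of real numbers, complex numbers or quaternions. For a unit vector $x$, the map $Y\mapsto Yx$ is an isometry of $\mathcal A$ onto an invariant subspace, that is, onto $\mathbb R^k$. So $\Gamma$ is one of the three groups.

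It remains to show that $\mathcal C=\mathcal A$ if any of the constants equals one. If $\rho=1$, then $\Gamma$ is a closed submanifold of full dimension in the unit sphere of $\mathcal A$. It is the whole sphere, by connectedness if $d\ge2$ and by nontriviality if $d=1$. If $\beta=1$ or $\kappa=1$, then for some $B\neq 0$ we have $\phi(GB)=|GB|$ or $\gamma(GB)=|GB|$ with probability one. Either equation forces $GB\in\mathcal C$. As $\mathcal C$ is closed, $\mathcal AB\subset\mathcal C$. In particular $B\in\mathcal C$ is invertible, so $\mathcal A=\mathcal AB\subset\mathcal C$. Theorems 1 and 3 complete the proof. □

## Values of the Constants

*The group $O(k)$.* Here $k\phi(Y)$ is the sum of the singular values of $Y$ [Ten Berge, 1977, Theorem 2], and $\gamma(Y)$ is the largest of them. Hence $\phi(GB)^2$ is a concave function of $BB'$, and $\gamma(GB)^2$ is a convex one. Their expectations are unchanged when $BB'$ is conjugated by an orthonormal matrix. Averaging over such conjugations shows that $B=I$ is optimal in both parts of (14). If $s_1\ge\dots\ge s_k$ are the singular values of a $k\times k$ matrix of independent standard normal entries, then

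$$\beta=\mathbb E(s_1+\dots+s_k)^2/k^3,\qquad \kappa=k/\mathbb Es_1^2. \tag{28}$$

It is known that $\mathbb Es_1\le2\mu$, where $\mu=\mathbb E\chi_k$, and that $s_1$ has variance at most one [see Davidson & Szarek, 2001]. The covariance of $\chi_k$ and $\chi_k^2$ is $\mu$, so $\mu^2\le2k(k-\mu^2)$, and hence $\mu^2\le k-\frac13$. Thus $\mathbb Es_1^2<4k$, and $\kappa>1/4$ *for every* $k$. The limits in Table 1 follow from this bound and the quarter-circle law for the $s_a/\sqrt k$, which has mean $8/(3\pi)$ and upper endpoint $2$.

For $k=2$, the quantities $s_1+s_2$ and $s_1-s_2$ are the larger and the smaller of two independent copies of $\sqrt2\chi_2$. This gives $\mathbb E(s_1+s_2)^2=6$ and $\mathbb Es_1^2=2+\pi/2$.

For $k=3$, the ordered singular values have density $\sqrt{2/\pi}\prod_{a<b}(s_a^2-s_b^2)\exp(-\frac12\sum s_a^2)$. To find $\mathbb Es_as_b$, take $s_a^2/2$ and $s_b^2/2$ as variables and integrate them out. If $s$ is the remaining singular value and $z=s^2/2$, what is left is $\sqrt{2/\pi}$ times the integral over $s>0$ of the function in Table 2.

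**TABLE 2**
Product Moments of the Singular Values for $k=3$

| Moment | Integrand | Value |
|---|---|---|
| $\mathbb Es_1s_2$ | $6e^{-3z}$ | $2\sqrt3$ |
| $\mathbb Es_1s_3$ | $8z^2e^{-2z}$ | $3\sqrt2/4$ |
| $\mathbb Es_2s_3$ | $(4z^2-12z+6)e^{-z}+8z^2e^{-2z}-6e^{-3z}$ | $3+3\sqrt2/4-2\sqrt3$ |

Hence $\mathbb E(s_1+s_2+s_3)^2=15+3\sqrt2$. The marginal density of $s_1$ is

$$\sqrt{2/\pi}\,\Big[2s^3e^{-s^2}\int_0^se^{-y^2/2}dy+(s^4-4s^2+2)e^{-s^2/2}+2(s^2-1)e^{-3s^2/2}\Big].$$

Its three terms contribute $\sqrt3$, $5$ and $0$ to $\mathbb Es_1^2$. Substitution in (28) gives the row for $O(3)$ in Table 1.

*The group $SO(3)$.* Write $Y=P\operatorname{diag}(s_1,s_2,s_3)Q'$ with $P,Q\in SO(3)$ and $s_1\ge s_2\ge|s_3|$, so that $s_3$ now carries the sign of the determinant. Then $3\phi(Y)=S$, where $S=s_1+s_2+s_3$.

A proper rotation of three-space has trace at least $-1$. Therefore $\gamma(Y)\ge3\phi(-Y)=s_1+s_2-s_3$. Since $GB$ and $-GB$ have the same distribution,

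$$\mathbb E\gamma(GB)^2\ge\mathbb E\big((s_1+s_2)^2+s_3^2\big)\ge\mathbb E\|GB\|^2=3.$$

For unit vectors $x$ and $y$, the matrix $xy'$ is the mean of the proper rotations that take $y$ to $x$. So equality holds when $B$ has rank one, and $\kappa=1/3$.

For $\beta$ the concavity argument is not available, but $B=I$ is still optimal. By invariance we may let $Y=GB$ have independent entries, with variance $b_j$ in column $j$ and $\sum b_j=1$. By continuity we may assume that all $b_j$ are positive. The function $S^2/2$ is convex, and it is smooth outside the set $s_2+s_3=0$, which has codimension two. Its second derivatives thus have no singular part. The heat equation gives

$$\frac{\partial}{\partial b_j}\mathbb ES^2=\mathbb E\,\Delta_j(S^2/2),$$

where $\Delta_j$ is the Laplacian in column $j$. Expanding the maximum in (13) to second order shows that the second derivative of $S^2/2$ in a direction $PUQ'$ is

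$$(\operatorname{tr}U)^2+S\sum_{a<b}\frac{(U_{ab}-U_{ba})^2}{s_a+s_b}.$$

Summing over the three coordinate directions in column $j$ yields

$$\Delta_j(S^2/2)=\sum_aQ_{ja}^2\omega_a,\qquad \omega_a=1+\sum_{b\ne a}\frac S{s_a+s_b},\qquad \omega_1\le\omega_2\le\omega_3.$$

Let the variances move with velocities $\dot b_j=1/b_j-\frac13\sum_l1/b_l$. This is the gradient flow of $\sum\log b_j$ on the simplex, and it converges to equal variances. Put $D=\operatorname{diag}(\dot b_j)$ and $\xi_a=(Q'DQ)_{aa}$. Then $\sum\xi_a=0$, and $\mathbb ES^2$ changes at the rate $\mathbb E\sum\omega_a\xi_a$.

Given $s_1,s_2,s_3$, the matrix $Q$ has density proportional to $\exp(-\frac12\sum s_a^2\xi_a)$ with respect to the uniform distribution. Under the uniform distribution the $\xi_a$ are exchangeable. Since $s_1^2\ge s_2^2\ge s_3^2$, interchanging two of them shows that the conditional means of $\xi_1,\xi_2,\xi_3$ are in increasing order. These means add up to zero, and the $\omega_a$ are in the same order, so the rate is nonnegative. Equal variances are therefore optimal. By Table 2,

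$$\beta=(9+2\,\mathbb Es_1s_2)/27=(9+4\sqrt3)/27.$$

The value $\kappa=1/3$ has a consequence for the supermatrix behind Ten Berge's second upper bound [1977, Equation 19], which has blocks $A_i'A_j$ off the diagonal and zeros on it. Let $\lambda_1$ be its largest eigenvalue. For $SO(3)$,

$$\frac m2\lambda_1\le h^*\le\frac{3m}2\lambda_1. \tag{29}$$

The right side holds because $\sum\|X_i\|^2=3m$. For the left side, split a unit eigenvector into parts $z_i$ and take $c_i=\sqrt m\,\|z_i\|$. When $z_i\ne0$, draw $T_i$ uniformly from the proper rotations with first column $z_i/\|z_i\|$, independently for each $i$. The expected value of $h$ is then $m\lambda_1/2$. By Theorem 3, unless P = NP, no bound on $h^*$ that is computable in polynomial time has a better worst-case ratio for three-dimensional shapes than this single eigenvalue.
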